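\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\GS}{GS}
\DeclareMathOperator{\diag}{diag}

\title{Relaxation-uniform recovery and error estimates for\\ high-index saddle dynamics under a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A widely used discretization of high-index saddle dynamics (HiSD) omits the Lagrangian multiplier terms and orthonormalizes the directions by the Gram--Schmidt process. Zhang, Zhang and Zheng proved that it reproduces HiSD up to $O(\tau)$ when the relaxation parameter $\gamma$ of the directions is fixed and the step size $\tau$ tends to zero. We prove recovery and error estimates whose constants are independent of $\gamma$, of the index $k$ and of the dimension $d$, and in which $\tau\gamma$ need not be small. On a finite time interval the state error is $O(\tau)$. The subspace error at step $n$ is $O(\tau+1/n)$, and so is the residual of the subspace equation divided by $1+\gamma$. Besides the usual Lipschitz conditions we assume a spectral gap along the trajectory, an initial angle bounded away from $\pi/2$, and the inequality $\tau\gamma(\mu_k+\mu_d)<2$ with a margin, where $\mu_1\le\dots\le\mu_d$ are the Hessian eigenvalues. Examples show that none of these three conditions can be dropped. A shift of the Hessian makes the third one automatic and keeps the scheme explicit. The results extend to compact manifolds defined by any number of regular equality constraints.
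\end{abstract}

\section{Introduction}
The saddle points of an energy $E$ on $\mathbb R^d$ govern the transitions between its stable states, and those of higher Morse index connect the others into a solution landscape. High-index saddle dynamics (HiSD) \cite{YinSISC}, which extends the gentlest ascent dynamics \cite{EZ}, looks for a saddle point of index $k$, $1\le k<d$, by solving
\begin{equation}\label{hisd}
\left\{
\begin{aligned}
\frac{dx}{dt}&=\beta(I-2P)F(x),\qquad P:=\sum_{j=1}^kv_jv_j^\top,\\
\frac{dv_i}{dt}&=\mathcal R_i+\mathcal L_i,\qquad 1\le i\le k,
\end{aligned}
\right.
\end{equation}
where
\[
\mathcal R_i:=\gamma J(x)v_i,\qquad
\mathcal L_i:=-\gamma\Big(v_iv_i^\top+2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i .
\]
Here $F=-\nabla E$, $J=-\nabla^2E$, and $\beta,\gamma>0$ are relaxation parameters. The Lagrangian multiplier terms $\mathcal L_i$ keep the columns of $V=[v_1,\dots,v_k]$ orthonormal.

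\subsection{Motivation}
Fix $T>0$ and let $t_n=n\tau$ for $0\le n\le N$, with $N\tau\le T$. We study the scheme
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
x_n&=x_{n-1}+\tau\beta(I-2P_{n-1})F(x_{n-1}),\\
\tilde V_n&=V_{n-1}+\tau\gamma\big(J(x_{n-1})+\sigma I\big)V_{n-1},\\
V_n&=\GS(\tilde V_n),\qquad P_n=V_nV_n^\top,
\end{aligned}
\right.
\end{equation}
started from the initial data of \eqref{hisd}, where $\GS$ is the Gram--Schmidt process. For $\sigma=0$ this is the multiplier-free scheme of \cite{YinSCM}. We allow a fixed shift $\sigma\ge0$ because replacing $J$ by $J+\sigma I$ does not change $\mathcal R_i+\mathcal L_i$.

The main theorem of Zhang, Zhang and Zheng \cite[Theorem 2.1]{ZZZ} states that, for $\sigma=0$ and small $\tau$, orthonormalization restores the missing terms:
\begin{equation}\label{old}
\frac{v_{i,n}-v_{i,n-1}}{\tau}=\mathcal R_i^{n-1}+\mathcal L_i^{n-1}+O(\tau),
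\end{equation}
where the superscript means evaluation at $(x_{n-1},V_{n-1})$. First-order error estimates follow. The proof expands in powers of $\tau\gamma$. It therefore needs $\tau\gamma\ll1$, its remainder is of size $\tau\gamma^2$, and Gronwall's inequality gives an error constant that is exponential in $\gamma T$.

Large values of $\gamma$ are nevertheless of interest. The directions are meant to follow the eigenvectors of the Hessian, and the idealized dynamics with exact eigenvectors corresponds to $\gamma\to\infty$ \cite{LO}. Moreover, implementations treat $\tau\gamma$ as a step size in its own right \cite{Scape}. If this step is kept fixed while the state step is refined, \eqref{old} gives no information.

Other error estimates for HiSD concern the Euler scheme with multipliers \cite{Z3}, semi-implicit schemes \cite{semi} and Runge--Kutta schemes \cite{RK}. In \cite{Z3c} the relaxation parameters are adjusted to obtain an index-robust bound in an averaged norm. To our knowledge, none of these estimates is uniform as $\gamma\to\infty$. The works \cite{Luo,DS,HG,Shi} prove local convergence to a saddle point, in \cite{DS} with one direction update per step, which is a different question from the accuracy of the computed path.

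\subsection{Contribution}
Our $\gamma$-uniform results require a spectral gap along the trajectory, a bound on the initial angle, and a step condition (Assumption B below).
\begin{itemize}
\item[\textbf{(i)}] We prove a recovery theorem with residual $O\big((1+\gamma)(\tau+1/n)\big)$, whose constant does not depend on $\gamma$, $k$ or $d$ (Theorem \ref{thm:rec}). The statement for $P_n$ needs Assumption B at index $k$ only. The statement for a single $v_{i,n}$ needs it at indices $i-1$ and $i$. For bounded $\gamma$ the assumption is not needed, so the theorem contains \eqref{old}.
\item[\textbf{(ii)}] With the same uniformity, the state error on $[0,T]$ is $O(\tau)$ and the directional errors are $O(\tau+1/n)$ (Theorem \ref{thm:err}). A suitable shift removes the step condition (Corollary \ref{cor}). Closed-form examples show that the step threshold and the term $1/n$ are sharp, that the other two conditions cannot be omitted, and that the scheme with multipliers can fail where \eqref{scheme} is uniformly accurate.
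\item[\textbf{(iii)}] Both theorems extend to HiSD on a compact manifold given by $m$ regular equality constraints (Theorem \ref{thm:con}). The numerical analysis of this case was left open in \cite[Section 5]{ZZZ}, even for $\gamma=1$.
\end{itemize}

Several ingredients are classical. The direction update is a step of shifted orthogonal iteration, whose analysis by tangents of principal angles is standard for a fixed matrix \cite{GVL}. The relation between discrete and continuous QR factorizations is familiar from Lyapunov exponents \cite{DRV}. Projector formulations of saddle dynamics appear in \cite{HG,Shi}, and the tracking of a moving eigenspace by a fast continuous flow is studied in \cite{Ohki}. Error bounds for singularly perturbed equations, for implicit methods, go back at least to \cite{HLR}. What we add is the uniform comparison of the coupled explicit scheme with \eqref{hisd}, including the initial layer.

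\section{Recovery of HiSD}
This section shows that \eqref{scheme} reproduces the directional equation even when the Gram--Schmidt correction is large. All norms are Euclidean or spectral. We keep the standing assumption of \cite{ZZZ}.

\medskip\noindent\textbf{Assumption A.} For some $L>0$ and all $x,y\in\mathbb R^d$,
\[
\|J(x)-J(y)\|+\|F(x)-F(y)\|\le L\|x-y\|,\qquad \|F(x)\|\le L(1+\|x\|).
\]

Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $J(x)$, and let $\Pi^i(x)$ be the spectral projector of the first $i$ of them. Put
\[
h:=\tau\gamma,\qquad \eta:=\frac h{1+h}=\frac{\tau}{\tau+1/\gamma},\qquad P^i:=\sum_{j\le i}v_jv_j^\top,
\]
so that $P^0=0$ and $P^k=P$. Fix $\delta,\kappa,r>0$.

\medskip\noindent\textbf{Assumption B$_i$} (on a set $X\ni x_0$). For all $x\in X$,
\begin{align}
\lambda_i(x)-\lambda_{i+1}(x)&\ge\delta,\label{gap}\\
2+h\big(\lambda_i(x)+\lambda_d(x)+2\sigma\big)&\ge\kappa(1+h),\label{step}
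\end{align}
and the largest principal angle between $\ran P^i_0$ and $\ran\Pi^i(x_0)$ is at most $\arctan r$. Assumption B$_0$ is void.

\medskip
The number $r$ may be large, and $x_0$ need not be near a saddle point. For $\sigma=0$ and $i=k$, condition \eqref{step} is the inequality $\tau\gamma(\mu_k+\mu_d)<2$ with margin $\kappa(1+h)$, where $\mu_j=-\lambda_j$.

We first rewrite the problem in a form that also covers constraints. For a square matrix $C$ and an orthogonal projector $P$, define
\[
\G(C,P):=(I-P)CP+PC^\top(I-P),\qquad
g_i(C,V):=(I-P^i)Cv_i-P^{i-1}C^\top v_i .
\]
Both are linear in $C$ and vanish for $C=I$. Moreover,
\[
\|\G(C,P)\|=\|(I-P)CP\|,\qquad \|g_i(C,V)\|\le\|\G(C,P^{i-1})\|+\|\G(C,P^i)\|,
\]
and $g_i(\gamma J,V)=\mathcal R_i+\mathcal L_i$. Consider the system
\begin{equation}\label{model}
x'=f(x,P),\qquad v_i'=g_i\big(\gamma A(x)+B(x,P),V\big),
\end{equation}
and a scheme that satisfies
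\begin{equation}\label{dmodel}
\begin{gathered}
\|x_n-x_{n-1}-\tau f(x_{n-1},P_{n-1})\|\le K\tau^2,\qquad V_n=\GS(W_nV_{n-1}),\\
W_n=I+\eta A(x_{n-1})+\tau B(x_{n-1},P_{n-1})+\Delta_n,\qquad\|\Delta_n\|\le K\tau(\eta+\tau).
\end{gathered}
\end{equation}
Here $A$ is symmetric, and $f,A,B$ are bounded by $K$ and $K$-Lipschitz on a set containing the exact and numerical values of $(x,P)$.

Problem \eqref{hisd}--\eqref{scheme} has this form with
\[
f=\beta(I-2P)F,\qquad A=J+(\sigma-1)I,\qquad B=\Delta_n=0,
\]
because $I+h(J+\sigma I)=(1+h)(I+\eta A)$. Assumption A gives $\|J\|\le L$. Since $I-2P$ is orthogonal, it also bounds $\|x(t)\|$ and $\|x_n\|$ by $(1+\|x_0\|)e^{\beta LT}$. Thus $K$ depends only on $L,\beta,\sigma,T,\|x_0\|$. In terms of the eigenvalues $\alpha_j=\lambda_j+\sigma-1$ of $A$, conditions \eqref{gap}--\eqref{step} read
\begin{equation}\label{alpha}
\alpha_i-\alpha_{i+1}\ge\delta,\qquad 2+\eta(\alpha_i+\alpha_d)\ge\kappa .
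\end{equation}

The theorems of Sections 2 and 3 are proved for \eqref{model}--\eqref{alpha}. The letters $Q$ and $c\in(0,1)$ denote positive constants that may change between occurrences. Unless stated otherwise, they and the step bound $\tau_0$ depend only on $K,T,\delta,\kappa,r$, and hence not on $\gamma,k,d,\tau,n$. We write
\begin{equation}\label{omega}
\omega_n:=\tau+\eta e^{-c\eta n}\le\tau+\frac1{cn}.
\end{equation}

We record a few facts. For $j,l\le i$ we have $v_l^\top g_j=-v_j^\top g_l$ and $(I-P^i)g_j=(I-P^i)Cv_j$. Therefore \eqref{model} implies
\begin{equation}\label{Peq}
(P^i)'=\G\big(\gamma A(x)+B(x,P),P^i\big).
\end{equation}
If $W$ is injective on $\ran P$, let $W[P]$ be the orthogonal projector onto $W\ran P$. The Gram--Schmidt process preserves nested spans, so $P^i_n=W_n[P^i_{n-1}]$.

For orthogonal projectors of equal rank, $\|P-\tilde P\|=\|(I-\tilde P)P\|$ is the sine of the largest principal angle. The $\sin\theta$ theorem \cite{DK} states that
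\[
\|\Pi^i(y)-\Pi^i(y')\|\le\frac{\|A(y)-A(y')\|}{\alpha_i(y)-\alpha_{i+1}(y')}
\]
whenever the denominator is positive. If $y,y'$ satisfy \eqref{gap}, it follows that
\begin{equation}\label{DK}
\|\Pi^i(y)-\Pi^i(y')\|\le\frac{2K}\delta\|y-y'\|,\qquad \|\G(A(y),P)\|\le2K\|P-\Pi^i(y)\|.
\end{equation}
For the first bound use Weyl's inequality if $\|A(y)-A(y')\|\le\delta/2$; otherwise the bound is trivial. The second follows from $(I-\Pi^i)A\Pi^i=0$.

The first lemma shows that the second-order remainder of a Gram--Schmidt step is proportional to the failure of the subspaces to be invariant.

\begin{lemma}\label{lem:exp}
\textup{(a)} Suppose that $\|Ww\|\ge\ell\|w\|$ on $\ran P$ with $\ell>0$, and that $\tilde W$ is injective on $\ran P$. Then
\[
\|W[P]-\tilde W[P]\|\le\|W-\tilde W\|/\ell,\qquad\|W[P]-P\|\le\|\G(W,P)\|/\ell .
\]
\textup{(b)} If $\|C\|\le\frac12$, then $\|(I+C)[P]-P-\G(C,P)\|\le6\|C\|\,\|\G(C,P)\|$.

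\noindent\textup{(c)} If $\|C\|\le\frac12$ and $V^+=\GS((I+C)V)$, then
\[
\|v_i^+-v_i-g_i(C,V)\|\le21\|C\|\big(\|\G(C,P^{i-1})\|+\|\G(C,P^i)\|\big).
\]
\end{lemma}

\begin{proof}
(a) For $w\in\ran P$, the distances from $Ww$ to $\tilde W\ran P$ and to $\ran P$ are at most $\|(W-\tilde W)w\|$ and $\|(I-P)WPw\|$. Now use $\|w\|\le\|Ww\|/\ell$.

(b) Let $G=(I-P)CP$ and $Y=G(I+PCP)^{-1}$. Then $(I+C)\ran P=\ran(P+Y)$, and
\[
\|Y\|\le2\|G\|,\qquad\|Y-G\|\le2\|C\|\|G\|.
\]
In a basis of singular vectors of $Y$, the matrix $(I+C)[P]-P-Y-Y^\top$ is block diagonal. Each singular value $s>0$ contributes the block $\frac{s^2}{1+s^2}\left(\begin{smallmatrix}-1&-s\\-s&1\end{smallmatrix}\right)$, and the other blocks vanish. Its norm is thus at most $\|Y\|^2\le4\|C\|\|G\|$. Replacing $Y+Y^\top$ by $G+G^\top$ adds $\|Y-G\|$.

(c) Write $v=v_i$, $g=g_i(C,V)$, $R=P^{i-1}$, $R^+=(I+C)[R]$, and
\[
q=\|C\|\big(\|\G(C,R)\|+\|\G(C,P^i)\|\big).
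\]
Split $(I+C)v=(1+\rho)v+y$ with $\rho=v^\top Cv$ and $y=(I-vv^\top)Cv$. Parts (b) and (a) give
\[
\|(I-R^+)v-v+RC^\top v\|\le6q,\qquad \|(I-R^+)y-(I-P^i)Cv\|\le2q .
\]
Both bounds use only the term $\|\G(C,R)\|$ of $q$. Also $|(1+\rho)^{-1}-1|\le2\|C\|$ and $\|(I-P^i)Cv\|\le\|\G(C,P^i)\|$. Hence
\[
w:=(1+\rho)^{-1}(I-R^+)(I+C)v\quad\text{satisfies}\quad\|w-v-g\|\le10q .
\]
Since $g\perp v$ and $\|g\|^2\le2q$, we get $|\|w\|-1|\le11q$. Finally, $v_i^+=w/\|w\|$ differs from $w$ by $|\|w\|-1|$.
\end{proof}

To treat large steps and large angles we use graph coordinates. Let $\Pi$ be an orthogonal projector with $\|P-\Pi\|<1$. There is a unique matrix $Z=Z_\Pi(P)$ with $Z=(I-\Pi)Z\Pi$ and $\ran P=\ran(\Pi+Z)$. Its norm is the tangent of the largest principal angle. If $Z=Z_\Pi(P)$ and $\tilde Z=Z_\Pi(\tilde P)$ have norm at most $r$, then
\begin{equation}\label{equiv}
\|P-\tilde P\|\le\|Z-\tilde Z\|\le(1+r^2)\|P-\tilde P\|.
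\end{equation}
Indeed, for $u\in\ran\Pi$ the vectors $u+Zu$ and $u+\tilde Zu$ differ by $(Z-\tilde Z)u$, which gives the first inequality. The second follows from
\[
(Z-\tilde Z)u=(I-\Pi-\tilde Z)(I-\tilde P)(u+Zu),\qquad\|I-\Pi-\tilde Z\|\le\sqrt{1+r^2}.
\]

The next lemma says that one step is a contraction in these coordinates, although the reference eigenspace moves.

\begin{lemma}\label{lem:con}
There is $c_1>0$, depending only on $K,\delta,\kappa,r$, with the following property. Let $y,y'$ satisfy \eqref{alpha}, put $\Pi=\Pi^i(y)$ and $\Pi'=\Pi^i(y')$, and let $W$ satisfy
\[
\zeta:=\|W-I-\eta A(y)\|+\|y-y'\|\le c_1\eta .
\]
Suppose that $Z=Z_\Pi(P)$ and $\tilde Z=Z_\Pi(\tilde P)$ have norm at most $r$. Then $\|Ww\|\ge c\|w\|$ on $\ran P$, the coordinates $Z'=Z_{\Pi'}(W[P])$ and $\tilde Z'=Z_{\Pi'}(W[\tilde P])$ exist, and
\[
\|Z'\|\le\min\big\{r,\,(1-c\eta)\|Z\|+Q\zeta\big\},\qquad\|Z'-\tilde Z'\|\le(1-c\eta)\|Z-\tilde Z\|.
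\]
\end{lemma}

\begin{proof}
Let $M=I+\eta A(y)$, $a=1+\eta\alpha_i(y)$, $b=\|M(I-\Pi)\|$ and $\nu=\min\{\delta,\kappa\}$. By \eqref{alpha},
\[
\kappa/2\le a\le1+K,\qquad b=\max_{j>i}|1+\eta\alpha_j(y)|\le a-\nu\eta,
\]
and $M\ge aI$ on $\ran\Pi$. Put
\[
\xi=\sqrt{1+r^2}\,\big(\|W-M\|+\|M\|\|\Pi-\Pi'\|\big).
\]
By \eqref{DK}, $\xi\le Q\zeta$. For small $c_1$ we thus have $\xi\le\nu\eta/4$, and so
\begin{equation}\label{ratio}
a-\xi\ge\frac\kappa4,\qquad\frac{b+\xi}{a-\xi}\le1-\frac{\nu\eta}{2(1+K)}\le1-c\eta .
\end{equation}

Consider $S=\Pi'W(\Pi+Z)$ as a map from $\ran\Pi$ to $\ran\Pi'$. As $M$ commutes with $\Pi$, every $u\in\ran\Pi$ satisfies
\[
\|Su-Mu\|\le\xi\|u\|,\qquad\|(I-\Pi')W(u+Zu)-MZu\|\le\xi\|u\|.
\]
Hence $S$ is invertible with $\|S^{-1}\|\le(a-\xi)^{-1}$. This gives the lower bound for $W$. It also gives $\Pi'+Z'=W(\Pi+Z)S^{-1}$ on $\ran\Pi'$, and therefore
\[
\|Z'\|\le\frac{b\|Z\|+\xi}{a-\xi}\le(1-c\eta)\|Z\|+\frac{4\xi}\kappa .
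\]
The right-hand side is at most $r$ if $c_1$ is small enough. The same bounds hold for $\tilde Z'$.

The matrix $O=I-\Pi'-\tilde Z'$ has norm at most $\sqrt{1+r^2}$. It annihilates $W\ran\tilde P$ and is the identity on $\ran(I-\Pi')$. Consequently, on $\ran\Pi'$,
\[
Z'-\tilde Z'=O(\Pi'+Z')=OW(I-\Pi)(Z-\tilde Z)S^{-1}.
\]
The matrix $W(I-\Pi)$ differs from $(I-\Pi')M(I-\Pi)$ by at most $\xi/\sqrt{1+r^2}$. So $\|OW(I-\Pi)\|\le b+\xi$, and \eqref{ratio} completes the proof.
\end{proof}

We can now state the recovery theorem.

\begin{theorem}\label{thm:rec}
Let Assumption A hold. There are $Q,c,\tau_0>0$, independent of $\gamma$, $k$ and $d$, such that the following holds for $\gamma>0$, $\tau\le\tau_0$, $1\le i\le k$ and $1\le n\le N$.

\noindent\textup{(a)} If the iterates of \eqref{scheme} exist and Assumption B$_i$ holds on $\{x_0,\dots,x_N\}$, then
\begin{equation}\label{recP}
\Big\|\frac{P^i_n-P^i_{n-1}}\tau-\gamma\,\G\big(J(x_{n-1}),P^i_{n-1}\big)\Big\|\le Q(1+\gamma)\,\omega_n .
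\end{equation}
\textup{(b)} If Assumption B$_{i-1}$ holds there as well, then
\begin{equation}\label{recv}
\Big\|\frac{v_{i,n}-v_{i,n-1}}\tau-\mathcal R_i^{n-1}-\mathcal L_i^{n-1}\Big\|\le Q(1+\gamma)\,\omega_n .
\end{equation}
\textup{(c)} For $\gamma$ in a bounded interval $(0,\Gamma]$, no Assumption B is needed: the iterates exist and both left-hand sides are at most $Q\tau$. In this case $Q$ and $\tau_0$ depend on $\Gamma$ instead of $\delta,\kappa,r$.
\end{theorem}

\begin{remark}
For large $\gamma$ the natural form of the directional equation is $\gamma^{-1}v_i'=g_i(J,V)$. On this scale the expansion behind \eqref{old} leaves a residual of size $\tau\gamma$, which does not vanish if $\tau\gamma$ is held fixed. By \eqref{omega} and \eqref{recv}, the residual is in fact $O(\tau+\tau/t_n)$ under Assumptions B$_{i-1}$ and B$_i$.
\end{remark}

\begin{proof}
Evaluate $A$ and $B$ at step $n-1$, and put $C=W_n-I$ and $C_0=hA+\tau B$. After multiplication by $\tau$, the two residuals are
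\begin{equation}\label{defects}
P^i_n-P^i_{n-1}-\G(C_0,P^i_{n-1})\quad\text{and}\quad v_{i,n}-v_{i,n-1}-g_i(C_0,V_{n-1}).
\end{equation}
Note that $C-C_0=-h\eta A+\Delta_n$.

\paragraph{Step 1: Bounded $\gamma$.}
If $\gamma\le\Gamma$, then $\|C\|\le Q\tau$ and $\|C-C_0\|\le Q\tau^2$, with $Q$ depending on $\Gamma$. For small $\tau$ we have $\|C\|\le\frac12$, so $W_n$ is invertible. Lemma \ref{lem:exp}(b),(c) bound \eqref{defects} by $Q\tau^2$, which proves (c).

It remains to treat $\gamma>\Gamma$ for one $\Gamma\ge1$ of our choice. We take $\tau_0\le1/\Gamma$, so that
\begin{equation}\label{fast}
\tau\le2\eta/\Gamma .
\end{equation}
In this regime the constants $Q$ and $c$ use only $\tau\le2\eta$ and $\gamma\ge1$. They do not depend on $\Gamma$, which may therefore be chosen after them. In particular $\|\Delta_n\|\le Q\tau\eta$. We fix $h_0\in(0,1]$, independent of $\Gamma$, such that $K(\eta+\tau)+\|\Delta_n\|\le\frac12$ whenever $h\le h_0$.

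\paragraph{Step 2: The subspaces become almost invariant.}
Let $j=i$ in case (a), and $j\in\{i-1,i\}$ in case (b). The bounds below are trivial for $j=0$. Apply Lemma \ref{lem:con} with $y=x_{n-1}$, $y'=x_n$ and $W=W_n$. Here $\zeta\le Q\tau$, which is at most $c_1\eta$ for large $\Gamma$ by \eqref{fast}. Induction gives
\[
\|P^j_n-\Pi^j(x_n)\|\le r(1-c\eta)^n+Q\tau/\eta .
\]
Together with \eqref{DK}, this yields
\begin{equation}\label{inv}
\eta\|P^j_{n-1}-\Pi^j(x_{n-1})\|+\eta\|\G(A,P^j_{n-1})\|+\|\G(C,P^j_{n-1})\|\le Q\omega_n .
\end{equation}
We must bound \eqref{defects} by $Qh\omega_n$.

\paragraph{Step 3: The case $h\le h_0$.}
With $C$ in place of $C_0$, Lemma \ref{lem:exp}(b),(c) and \eqref{inv} bound \eqref{defects} by $Q\eta\omega_n$. By linearity and \eqref{inv}, changing $C$ to $C_0$ adds at most $Qh\omega_n+Q\tau\eta\le Qh\omega_n$.

\paragraph{Step 4: The case $h>h_0$.}
Now $\eta\ge h_0/2$. By \eqref{inv}, the terms of \eqref{defects} that contain $C_0$ are at most $Qh\omega_n$. It suffices to bound the increments by $Q\omega_n$. For the projectors, Lemma \ref{lem:exp}(a), the lower bound in Lemma \ref{lem:con} and \eqref{inv} give $\|P^j_n-P^j_{n-1}\|\le Q\omega_n$.

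In case (b), let $v=v_{i,n-1}$. By \eqref{inv}, $vv^\top$ is within $Q\omega_n$ of the eigenprojector $\Pi^i(x_{n-1})-\Pi^{i-1}(x_{n-1})$. Thus $\|W_nv-av\|\le Q\omega_n$, where $a=1+\eta\alpha_i(x_{n-1})\ge\kappa/2$. Also
\[
\|P^{i-1}_nv\|=\|(P^{i-1}_n-P^{i-1}_{n-1})v\|\le Q\omega_n .
\]
Hence $w=(I-P^{i-1}_n)W_nv$ satisfies $\|w-av\|\le Q\omega_n$. Since $v_{i,n}=w/\|w\|$, we conclude that $\|v_{i,n}-v\|\le2\|w-av\|/a\le Q\omega_n$.
\end{proof}

\section{Error estimates and examples}
Inserting Theorem \ref{thm:rec} into Gronwall's inequality would bring back a factor $e^{Q\gamma T}$. We avoid it by propagating the local errors with Lemma \ref{lem:con}.

\subsection{Error estimates}
We begin with the exact solution. Let
\[
\bar W_n:=I+\eta A(x(t_{n-1}))+\tau B\big(x(t_{n-1}),P(t_{n-1})\big).
\]

\begin{lemma}\label{lem:loc}
Let Assumptions B$_k$ and B$_j$ hold on $x([0,T])$. If $\Gamma$ is large enough, $\gamma>\Gamma$ and $\tau\le1/\Gamma$, then $\|Z_{\Pi^j(x(t))}(P^j(t))\|\le r$ on $[0,T]$, and
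\begin{equation}\label{loc}
\max_{t_{n-1}\le t\le t_n}\|P^j(t)-P^j(t_{n-1})\|\le Q\omega_n,\qquad
\big\|\bar W_n[P^j(t_{n-1})]-P^j(t_n)\big\|\le Q\eta\omega_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $s(t)=\|P^j(t)-\Pi^j(x(t))\|$. Consider a time with $s(t)<1$, and let $Z$ be the graph coordinate of $P^j(t)$ over $\Pi^j(x(t))$. By \eqref{Peq} and Lemma \ref{lem:exp}(b), as $\vartheta\downarrow0$,
\[
P^j(t+\vartheta)=(I+\vartheta\gamma A)[P^j(t)]+\vartheta\,\G(B,P^j(t))+o(\vartheta).
\]
The first term has graph coordinate $(I+\vartheta\gamma A)Z(I+\vartheta\gamma A)^{-1}$, whose norm is at most $(1-\vartheta\gamma\delta+o(\vartheta))\|Z\|$. We pass from tangents to sines and use \eqref{DK} for the motion of $\Pi^j$. The upper right Dini derivative then satisfies
\[
D^+s\le-\gamma\delta\,s(1-s^2)+Q .
\]
For large $\Gamma$ the right-hand side is negative at $\bar s=r/\sqrt{1+r^2}$. Since $s(0)\le\bar s$, we have $s\le\bar s$ on $[0,T]$, which is the first claim. It follows that $D^+s\le-\gamma\delta s/(1+r^2)+Q$. With \eqref{Peq} and \eqref{DK} we obtain
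\begin{equation}\label{track}
s(t)\le Q(\gamma^{-1}+e^{-c\gamma t}),\qquad\|(P^j)'(t)\|\le Q(1+\gamma e^{-c\gamma t}).
\end{equation}
Because $\eta/\gamma\le\tau$ and $\gamma t_{n-1}\ge\eta(n-1)$, this gives $\eta s(t)\le Q\omega_n$ on $[t_{n-1},t_n]$. All of this also holds with $k$ in place of $j$.

Suppose $h\le h_0$, so that $h\le2\eta$. Integrating \eqref{track} gives the first bound in \eqref{loc}. Thus $x$, $P$ and $P^j$ vary by at most $Q\omega_n$ during the step, and the right-hand side of \eqref{Peq} varies by at most $Q\gamma\omega_n$. With $A$, $B$ and $P^j$ evaluated at $t_{n-1}$,
\[
\|P^j(t_n)-P^j-\G(hA+\tau B,P^j)\|\le Qh\omega_n .
\]
By \eqref{DK}, $\eta\|\G(A,P^j)\|\le Q\omega_n$. Replacing $h$ by $\eta$ inside $\G$ therefore costs at most $Qh\omega_n$. Lemma \ref{lem:exp}(b) gives
\[
\|\bar W_n[P^j]-P^j-\G(\eta A+\tau B,P^j)\|\le Q\eta\omega_n,
\]
and the second bound in \eqref{loc} follows.

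Suppose $h>h_0$. Then $\eta\ge h_0/2$, so $s(t)\le Q\omega_n$ during the step, while $\Pi^j(x(t))$ moves by at most $Q\tau$. This gives the first bound. Lemma \ref{lem:con} with $\zeta\le Q\tau$ places $\bar W_n[P^j(t_{n-1})]$ within $Q\omega_n$ of $\Pi^j(x(t_n))$, which gives the second.
\end{proof}

\begin{theorem}\label{thm:err}
Let Assumption A hold, and let Assumption B$_k$ hold on the exact trajectory $x([0,T])$. There are $Q,c,\tau_0>0$, depending only on $L,\beta,\sigma,T,\|x_0\|,\delta,\kappa,r$, such that for $\gamma>0$ and $\tau\le\tau_0$ the iterates of \eqref{scheme} exist and
\begin{equation}\label{err}
\|x_n-x(t_n)\|\le Q\tau,\qquad\|P_n-P(t_n)\|\le Q\omega_n,\qquad1\le n\le N.
\end{equation}
If Assumptions B$_{i-1}$ and B$_i$ also hold on $x([0,T])$, then
\begin{equation}\label{errv}
\|v_{i,n}-v_i(t_n)\|\le Q\omega_n,\qquad1\le n\le N.
\end{equation}
For $\gamma\le\Gamma$ all three errors are at most $Q\tau$ without any Assumption B, with $Q$ and $\tau_0$ depending on $\Gamma$ instead of $\delta,\kappa,r$.
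\end{theorem}

\begin{remark}
By \eqref{err} and Weyl's inequality, the numerical states inherit Assumption B with $\delta/2$ and $\kappa/2$ for small $\tau_0$. So Theorem \ref{thm:rec} also applies under the hypotheses of Theorem \ref{thm:err}. Note too that $x_n$ and $P_n$ depend only on the spans of the directions. Hence \eqref{err} holds for every orthonormalization that preserves the span, including the polar projection suggested in \cite[Section 5]{ZZZ}.
\end{remark}

\begin{proof}
Let $e_n=\|x_n-x(t_n)\|$.

\paragraph{Step 1: Bounded $\gamma$.}
By \eqref{model} and \eqref{Peq}, the tuple $(x,P,P^{i-1},P^i,v_i)$ solves a closed system. For $\gamma\le\Gamma$ its right-hand side is bounded and Lipschitz, with constants depending only on $K$ and $\Gamma$. By Theorem \ref{thm:rec}(c), the numerical tuple satisfies the explicit Euler scheme for this system up to $Q\tau^2$ per step. The discrete Gronwall inequality proves the last assertion. From now on $\gamma>\Gamma$ with $\Gamma$ large, and \eqref{fast} holds.

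\paragraph{Step 2: The error recursion.}
Let $j\ge1$ be an index for which Assumption B$_j$ is imposed. We apply Lemma \ref{lem:con} with $y=x(t_{n-1})$ and $y'=x(t_n)$. For $W=\bar W_n$ we have $\zeta\le Q\tau$, and for $W=W_n$ we have $\zeta\le Q(\tau+\eta e_{n-1})$. Choose $e_*>0$ and $\Gamma$ such that both are at most $c_1\eta$ when $e_{n-1}\le e_*$.

Assume inductively that $e_l\le e_*$ for all $l<n$. By Lemma \ref{lem:con}, the iterates exist up to step $n$, and the graph coordinate of $P^j_l$ over $\Pi^j(x(t_l))$ has norm at most $r$ for $l\le n$. Set
\[
D^j_l:=\big\|Z_{\Pi^j(x(t_l))}(P^j_l)-Z_{\Pi^j(x(t_l))}(P^j(t_l))\big\|,\qquad D^j_0=0 .
\]
We compare successively the four projectors
\[
P^j_n=W_n[P^j_{n-1}],\qquad\bar W_n[P^j_{n-1}],\qquad\bar W_n[P^j(t_{n-1})],\qquad P^j(t_n).
\]
Their coordinates over $\Pi^j(x(t_n))$ all have norm at most $r$, so \eqref{equiv} applies. By Lemma \ref{lem:exp}(a), the first difference is at most
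\[
Q\|W_n-\bar W_n\|\le Q(\eta e_{n-1}+\tau D^k_{n-1}+\tau\eta).
\]
Lemma \ref{lem:con} bounds the second difference, and Lemma \ref{lem:loc} the third. Thus
\begin{equation}\label{recur}
D^j_n\le(1-c\eta)D^j_{n-1}+Q\tau D^k_{n-1}+Q\eta(e_{n-1}+\omega_n),
\end{equation}
and the same inequality holds at the earlier steps.

\paragraph{Step 3: The state and the subspace.}
Take $j=k$. By \eqref{fast}, $Q\tau\le c\eta/2$ for large $\Gamma$. Summing \eqref{recur} then gives
\[
D^k_n\le Q\Big(\max_{l<n}e_l+\tau+\eta^2ne^{-c\eta n/2}\Big).
\]
Since $\eta n\,e^{-c\eta n/4}\le Q$, we obtain, after decreasing $c$ in \eqref{omega},
\begin{equation}\label{Dk}
D^k_n\le Q\Big(\max_{l<n}e_l+\omega_n\Big).
\end{equation}
Next integrate the state equation over one step. By \eqref{dmodel} and the first bound in \eqref{loc},
\[
e_n\le e_{n-1}+Q\tau(e_{n-1}+D^k_{n-1}+\omega_n).
\]
The layer terms are summable uniformly in $\eta$:
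\[
\sum_{l=1}^N\omega_l\le T+\frac{\eta}{e^{c\eta}-1}\le T+\frac1c .
\]
Therefore $\bar e_n:=\max_{l\le n}e_l$ satisfies $\bar e_n\le Q\tau+Q\tau\sum_{l<n}\bar e_l$. Gronwall's inequality gives $\bar e_n\le Q_*\tau$, with $Q_*$ independent of $n$ and $\gamma$. The choice $\tau_0\le e_*/Q_*$ closes the induction. Now \eqref{Dk} and \eqref{equiv} prove \eqref{err}. Inserting these bounds into \eqref{recur} and summing again gives $\|P^j_n-P^j(t_n)\|\le Q\omega_n$ for the other indices $j$, with a smaller $c$.

\paragraph{Step 4: The individual directions.}
Subtracting the estimates for $j=i$ and $j=i-1$, we have
\[
\|v_{i,n}v_{i,n}^\top-v_i(t_n)v_i(t_n)^\top\|\le Q\omega_n .
\]
This implies \eqref{errv} provided that $v_i(t_n)^\top v_{i,n}>0$. We may assume that $\omega_n$ is below a fixed small constant, since otherwise \eqref{errv} is trivial.

For $j\in\{i-1,i\}$ with $j\ge1$, let $V^j$ consist of the first $j$ columns of $V$. Choose a continuous orthonormal basis $U(t)$ of $\ran\Pi^j(x(t))$ with $\det(U(0)^\top V^j_0)>0$. By Lemma \ref{lem:loc}, $\det(U(t)^\top V^j(t))$ never vanishes, so it stays positive.

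The numerical frames keep the same orientation. To see this, let $M=I+\eta A(x(t_{n-1}))$ and consider
\[
\det\Big(U(t_{n-1}+\vartheta\tau)^\top\big((1-\vartheta)M+\vartheta W_n\big)V^j_{n-1}\Big),\qquad0\le\vartheta\le1 .
\]
Lemma \ref{lem:con} applies for every $\vartheta$, so this determinant does not vanish. At $\vartheta=0$ it equals $\det(U^\top MU)\det(U^\top V^j_{n-1})$ with $U=U(t_{n-1})$, and $U^\top MU$ is positive definite. At $\vartheta=1$ it has the sign of $\det(U(t_n)^\top V^j_n)$, because the triangular Gram--Schmidt factor has positive diagonal. By induction, $\det(U(t_n)^\top V^j_n)>0$.

The singular values of $U(t_n)^\top V^j_n$ are at least $(1+r^2)^{-1/2}$. This matrix differs by at most $Q\omega_n$ from the product of $U(t_n)^\top V^j(t_n)$ and $S_j:=V^j(t_n)^\top V^j_n$. Hence $\det S_j>0$. Finally, the singular values of $S_i$ are at least $1-Q\omega_n$, and $S_i$ differs by at most $Q\omega_n$ from $\diag(S_{i-1},v_i(t_n)^\top v_{i,n})$, where $S_0$ is empty. Their determinants thus have the same sign, so $v_i(t_n)^\top v_{i,n}>0$.
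\end{proof}

\begin{corollary}\label{cor}
For $\sigma=L+\frac12$, Theorems \ref{thm:rec} and \ref{thm:err} hold with \eqref{step} deleted from Assumption B. Under the gap and angle conditions, the explicit scheme \eqref{scheme} then has state error at most $Q\tau$ for all $\gamma>0$ and $\tau\le\tau_0$, however large $\tau\gamma$ is.
\end{corollary}

\begin{proof}
Since $|\lambda_j|\le L$, the left-hand side of \eqref{step} is at least $2+h$. So \eqref{step} holds with $\kappa=1$.
\end{proof}

\subsection{Examples}
The following examples are solved in closed form. They all satisfy Assumption A and have $k=1$, $\beta=1$ and $\sigma=0$. Superscripts in parentheses denote coordinates, and $z=v_1^{(2)}/v_1^{(1)}$ is the slope of the direction. If $F(x)=Jx$ with $J=\diag(\lambda_1,\lambda_2)$ and $\lambda_1>\lambda_2$, then
\begin{equation}\label{slope}
z(t)=z_0e^{-\gamma(\lambda_1-\lambda_2)t},\qquad z_n=z_0\Big(\frac{1+h\lambda_2}{1+h\lambda_1}\Big)^n,
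\end{equation}
where the value $\infty$ is allowed.

\medskip\noindent\textbf{Example 1: The step threshold is sharp.}
Fix $h$ with $2+h(\lambda_1+\lambda_2)\le0$, take any $z_0\ne0$, and let $\tau\to0$ with $\gamma=h/\tau$. Then $|1+h\lambda_2|\ge|1+h\lambda_1|$, so $|z_n|\ge|z_0|$. In contrast, $z(t)\to0$ for every $t>0$. The subspace error therefore does not tend to zero.

If the inequality is strict, $|z_n|\to\infty$ at least geometrically in $n$. As $t_n\to t$, the second coordinates of $x_n$ and $x(t)$ then tend to $e^{-\lambda_2t}x_0^{(2)}$ and $e^{\lambda_2t}x_0^{(2)}$. Since $\lambda_2<0$, the state does not converge either when $x_0^{(2)}\neq0$. For every fixed $h$ with $2+h(\lambda_1+\lambda_2)>0$, Theorem \ref{thm:err} applies.

\medskip\noindent\textbf{Example 2: The initial layer and the initial angle.}
Let $J=\diag(1,0)$. For $z_0=1$ and $h=1/n$, formula \eqref{slope} gives
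\[
z_n-z(t_n)=(1+1/n)^{-n}-e^{-1}\sim\frac1{2en},
\]
whatever the value of $\tau$. So the term $1/n$ in a $\gamma$-independent error bound cannot be improved.

Now take $h=1$ and $z_0=e^\gamma$, and let $\tau\to0$. In the limit the exact direction switches from the second axis to the first at $t=1$, and the numerical direction does so at $t=1/\ln2$. At $t=2$ the first state coordinates tend to $x_0^{(1)}$ and $e^{2/\ln2-2}x_0^{(1)}$, respectively. Conditions \eqref{gap} and \eqref{step} hold with $\delta=\kappa=1$. Thus the bound on the initial angle cannot be omitted.

\medskip\noindent\textbf{Example 3: One eigenvalue crossing destroys uniformity.}
Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $\chi(s)=s^2$ near $0$, and set
\[
E(x)=-x^{(3)}-\tfrac12\big(1+\tfrac12\cos x^{(3)}\big)\chi(x^{(1)})-\tfrac12(x^{(2)})^2 .
\]
Take $x_0=0$ and $v_{1,0}=(1,1,0)^\top/\sqrt2$. Then $x(t)=(0,0,t)^\top$, $x_n=x(t_n)$ and $J(x(t))=\diag(1+\frac12\cos t,1,0)$. On $[0,\pi]$ the step and angle conditions hold with $\kappa=r=1$, and the gap closes only at $t=\pi/2$.

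We have $z(t)=e^{-\gamma\sin(t)/2}$, so $z(\pi)=1$. For $h=1$ and $\tau=\pi/N$,
\[
\ln z_N=-\sum_{l=0}^{N-1}\ln\big(1+\tfrac14\cos t_l\big)=-\frac N\pi\int_0^\pi\ln\big(1+\tfrac14\cos t\big)\,dt+O(1).
\]
The integral is negative by Jensen's inequality. Hence $z_N\to\infty$ and $\|P_N-P(\pi)\|\to1/\sqrt2$.

\medskip\noindent\textbf{Example 4: Keeping the multipliers can be harmful.}
Let $J=\diag(2,-1)$ and $v_1=(\cos\theta,\sin\theta)^\top$. The scheme of \cite{YinSISC,Z3} normalizes $v_1+\tau(\mathcal R_1+\mathcal L_1)$, and so acts by
\[
\theta\mapsto\theta-\arctan\big(\tfrac32h\sin2\theta\big).
\]
Fix $h>2/3$ and define $\theta_*\in(0,\pi/4)$ by $\cos2\theta_*=2/(3h)$. Started at $\theta_*$, this scheme alternates between $\theta_*$ and $-\theta_*$ for ever, while the exact angle tends to zero. For the same data, Assumption B$_1$ holds with $\delta=3$ and $\kappa=r=1$ for every $h>0$. So the unshifted scheme \eqref{scheme} is uniformly accurate. The closeness of the two schemes, shown for fixed $\gamma$ in \cite[Remark 3.1]{ZZZ}, is therefore not uniform in $\gamma$.

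\section{Extension to constrained HiSD}
Let $\mathcal M=\{x\in\mathbb R^d:\varphi(x)=0\}$ be compact. Here $\varphi:\mathbb R^d\to\mathbb R^m$ is smooth, the $d\times m$ matrix $\nabla\varphi$ has full column rank on $\mathcal M$, and $k<d-m$. The tangent projector
\[
\Theta=I-\nabla\varphi(\nabla\varphi^\top\nabla\varphi)^{-1}\nabla\varphi^\top
\]
is smooth near $\mathcal M$. Let $H(x)$ be a symmetric Lipschitz matrix function such that $\Theta H\Theta$ is the negative Riemannian Hessian of $E$, up to adding a scalar multiple of $\Theta$. On the unit sphere one may take $H=J$.

With relaxation parameters included, the constrained HiSD of \cite{CHiSD} is
\begin{equation}\label{chisd}
\left\{
\begin{aligned}
x'&=f(x,P):=\beta(I-2P)\Theta(x)F(x),\\
v_i'&=\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)\Theta(x)H(x)v_i+B(x,P)v_i,
\end{aligned}
\right.
\end{equation}
where $B(x,P):=D\Theta(x)[f(x,P)]$. For tangent $v_i$, the last term equals the transport term $-\nabla\varphi(\nabla\varphi^\top\nabla\varphi)^{-1}(\nabla^2\varphi\,x')^\top v_i$ of \cite{CHiSD}. The flow keeps $x$ on $\mathcal M$ and keeps the $v_i$ tangent and orthonormal. We take initial data with these properties.

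\subsection{Numerical discretization}
Let $x_n\in\mathcal M$ be produced by any rule with
\begin{equation}\label{retr}
\|x_n-x_{n-1}-\tau f(x_{n-1},P_{n-1})\|\le K_0\tau^2 .
\end{equation}
Every smooth retraction has this property. On the sphere, so does the normalization of $x_{n-1}+\tau\beta(I-2P_{n-1})F(x_{n-1})$. The directions are updated by
\begin{equation}\label{cscheme}
V_n=\GS\Big(\Theta(x_n)\big(I+\tau\gamma(H(x_{n-1})+\sigma I)\big)V_{n-1}\Big).
\end{equation}
Neither the multiplier terms nor $B$ is evaluated. On the sphere, with $H=J$, $\beta=\gamma=1$ and $\sigma=0$, this is the scheme analyzed in \cite[Section 4]{ZZZ}.

\subsection{Recovery and error estimates}
In this section $\lambda_1\ge\dots\ge\lambda_{d-m}$ and $\Pi^i$ are the eigenvalues and spectral projectors of $\Theta H\Theta$ on the tangent space. In Assumption B, $\lambda_d$ is replaced by $\lambda_{d-m}$.

\begin{theorem}\label{thm:con}
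Let Assumption A hold. With Assumption B read as above, Theorems \ref{thm:rec} and \ref{thm:err} hold for \eqref{chisd}--\eqref{cscheme}. The terms recovered in \eqref{recP} and \eqref{recv} are now $\G(\gamma\Theta H\Theta+B,P^i)$ and the right-hand side of the second equation in \eqref{chisd}, evaluated at step $n-1$. The constants may also depend on $\mathcal M$, $H$ and $K_0$, but not on $\gamma$ or $k$. Condition \eqref{step} is automatic, with $\kappa=1$, if $\sigma\ge\max_{\mathcal M}\|H\|+\frac12$.
\end{theorem}

\begin{remark}
For bounded $\gamma$, and in particular for $\gamma=1$, the theorem gives first-order recovery and error estimates on $\mathcal M$ with no gap, angle or step condition beyond $\tau\le\tau_0$.
\end{remark}

\begin{proof}
It suffices to verify \eqref{model}--\eqref{alpha}. Put
\[
A:=\Theta H\Theta+\lambda_{d-m}(I-\Theta)+(\sigma-1)I .
\]
The function $\lambda_{d-m}$ is Lipschitz by Weyl's inequality, since it is the smallest eigenvalue of $\Theta H\Theta+(\max_{\mathcal M}\|H\|)(I-\Theta)$. Thus $f$, $A$ and $B$ are bounded and Lipschitz for $x\in\mathcal M$. The eigenvalues of $A$ are the numbers $\lambda_j+\sigma-1$, with the smallest repeated $m$ more times. For $i\le k<d-m$, Assumption B$_i$ therefore gives \eqref{alpha}, with the same projector $\Pi^i$.

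The matrix $B$ is symmetric, and differentiating $\Theta^2=\Theta$ gives $\Theta B\Theta=0$. For a tangent frame $V$ it follows that
\[
g_i(B,V)=Bv_i,\qquad g_i(A,V)=(I-P^i-P^{i-1})\Theta Hv_i,\qquad\G(A,P^i)=\G(\Theta H\Theta,P^i).
\]
Hence \eqref{chisd} has the form \eqref{model}.

For the scheme, evaluate $\Theta,H,A,B$ at step $n-1$. The columns of $V_{n-1}$ are tangent at $x_{n-1}$. So the argument of $\GS$ in \eqref{cscheme}, divided by $1+h$, equals
\[
\Theta(x_n)\big(I+\eta(H+(\sigma-1)I)\big)V_{n-1}=(I+\eta A+\tau B+\Delta_n)V_{n-1},
\]
where
\[
\Delta_n=\big(\Theta(x_n)-\Theta-\tau B\big)+\eta\big(\Theta(x_n)-\Theta\big)\big(H+(\sigma-1)I\big).
\]
By \eqref{retr} and Taylor's formula, the first term is $O(\tau^2)$ and the second is $O(\eta\tau)$. This is \eqref{dmodel}. The claim about $\sigma$ follows as in Corollary \ref{cor}.
\end{proof}

\section{Concluding remarks}
Under a spectral gap, an angle bound and a step condition, the Gram--Schmidt process replaces the Lagrangian multiplier terms of HiSD at every relaxation rate, both in $\mathbb R^d$ and on compact constraint manifolds. Two facts account for this. The remainder of a Gram--Schmidt step is proportional to the invariance defect of the current subspaces, and the same step contracts those subspaces toward the moving eigenspaces.

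Some questions remain. Our constants depend on $T$, and we have not optimized their dependence on $\delta$ and $r$. Example 3 shows that the uniform subspace estimate can fail at an eigenvalue crossing, where the idealized dynamics is itself singular \cite{LO}. It would be useful to know how $\tau\gamma$ must be reduced near a small gap to retain a given accuracy.

\begin{thebibliography}{99}\small
\bibitem{DK} C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970), 1--46.
\bibitem{DRV} L. Dieci, R. D. Russell and E. S. Van Vleck, On the computation of Lyapunov exponents for continuous dynamical systems, SIAM J. Numer. Anal. 34 (1997), 402--423.
\bibitem{DS} Q. Du and B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants, arXiv:2601.22341.
\bibitem{EZ} W. E and X. Zhou, The gentlest ascent dynamics, Nonlinearity 24 (2011), 1831--1842.
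\bibitem{GVL} G. H. Golub and C. F. Van Loan, Matrix Computations, 4th ed., Johns Hopkins University Press, 2013.
\bibitem{HLR} E. Hairer, C. Lubich and M. Roche, Error of Runge--Kutta methods for stiff problems studied via differential algebraic equations, BIT 28 (1988), 678--700.
\bibitem{HG} Y. Hu and L. Grazioli, Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space, arXiv:2601.03931.
\bibitem{LO} A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, SIAM J. Numer. Anal. 55 (2017); arXiv:1607.08875.
\bibitem{Scape} Y. Liu, H. Su, Z. Xiao, L. Zhang and J. Zhao, SaddleScape V1.0: A Python package for constructing solution landscapes via high-index saddle dynamics, arXiv:2601.01081.
\bibitem{semi} Y. Luo, L. Zhang, P. Zhang, Z. Zhang and X. Zheng, Semi-implicit method of high-index saddle dynamics and application to construct solution landscape, arXiv:2310.04643.
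\bibitem{Luo} Y. Luo, X. Zheng, X. Cheng and L. Zhang, Convergence analysis of discrete high-index saddle dynamics, SIAM J. Numer. Anal. 60 (2022); arXiv:2204.00171.
\bibitem{RK} S. Miao, L. Zhang, P. Zhang and X. Zheng, Construction and analysis for orthonormalized Runge--Kutta schemes of high-index saddle dynamics, Commun. Nonlinear Sci. Numer. Simul. 145 (2025), 108731.
\bibitem{Ohki} K. Ohki, On the Oja-flow-based low-rank approximation of Kalman--Bucy filters for linear time-varying systems, arXiv:2607.29034.
\bibitem{Shi} B. Shi, L. Zhang, X. Zheng and S. Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049.
\bibitem{CHiSD} J. Yin, Z. Huang and L. Zhang, Constrained high-index saddle dynamics for the solution landscape with equality constraints, J. Sci. Comput. 91 (2022), 62.
\bibitem{YinSCM} J. Yin, B. Yu and L. Zhang, Searching the solution landscape by generalized high-index saddle dynamics, Sci. China Math. 64 (2021), 1801--1816.
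\bibitem{YinSISC} J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, SIAM J. Sci. Comput. 41 (2019), A3576--A3595.
\bibitem{Z3} L. Zhang, P. Zhang and X. Zheng, Error estimates for Euler discretization of high-index saddle dynamics, SIAM J. Numer. Anal. 60 (2022), 2925--2944.
\bibitem{Z3c} L. Zhang, P. Zhang and X. Zheng, Discretization and index-robust error analysis for constrained high-index saddle dynamics on high-dimensional sphere, arXiv:2206.10290.
\bibitem{ZZZ} L. Zhang, P. Zhang and X. Zheng, Understanding high-index saddle dynamics via numerical analysis, arXiv:2402.11280.
\end{thebibliography}

\end{document}
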